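\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\unit}{\mathbb{I}}
\newcommand{\id}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\chan}{\mathcal{E}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\rr}{\mathsf{r}}
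\newcommand{\Abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\Norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Bra}[1]{\langle#1\rvert}
\newcommand{\Ket}[1]{\lvert#1\rangle}

\begin{document}

\title{A two-letter formula for the maximal correlation\\ of local quantum measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal correlation of a classical source does not grow when independent copies are added. We study the same question for two parties who share copies of a finite-dimensional quantum state, may measure their own copies jointly, and do not communicate. We prove that the largest correlation between their outcomes is always attained with two copies, and that one copy is not always enough. The same two-letter formula holds for the $\kappa$-quantum maximal correlations of Cao and Lu when $\kappa$ lies in the class $\Kset^-$ of Hiai, Kosaki, Petz and Ruskai. Among all weights, only $\kappa_{1/2}$ gives a maximal correlation that tensorizes. We also find the optimal exponent for the gain from collective measurements near perfect correlation. If the best single-copy correlation is $1-\eps$, then no number of copies gives more than $1-\eps^{3/2}/4$, in any dimension, while for suitable states two copies give at least $1-2\sqrt2\,\eps^{3/2}$. As consequences, we determine which classical Gaussian pairs a state can simulate without communication, and we prove that a state yields an asymptotically perfect common bit only if a single copy yields a perfect one.
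\end{abstract}

\section{Introduction}

A basic problem of information theory asks how strongly two separated parties can correlate their outputs, given unlimited samples of a noisy source. For a joint distribution $P$ of $(X,Y)$, the \emph{maximal correlation} is
\[
\rr(P):=\sup\left\{\ee f(X)g(Y):\ \ee f=\ee g=0,\ \ee f^2\le1,\ \ee g^2\le 1\right\}.
\]
Witsenhausen \cite{W} proved the \emph{tensorization property}
\begin{equation}\label{eqn::witsenhausen}
\rr(P_1\otimes\cdots\otimes P_N)=\max_{j}\rr(P_j).
\end{equation}
Thus an optimization over arbitrarily many samples reduces to one small eigenvalue problem. The number $\rr^2$ is also the strong data processing inequality (SDPI) constant of the classical $\chi^2$ divergence \cite[Thm.~III.2]{R}.

Suppose now that the source is a bipartite quantum state $\rho$. Local measurements $\{M_x\}$ and $\{M'_y\}$, with finitely many outcomes, produce the distribution $P(x,y)=\tr(\rho\,M_x\otimes M'_y)$. Define
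\begin{equation}\label{eqn::mu}
\mu(\rho):=\sup_{M,M'}\rr(P),\qquad \mu^{\infty}(\rho):=\sup_{N\ge1}\mu(\rho^{\otimes N}).
\end{equation}
The second quantity is the best correlation that the two parties can produce. It allows entangled measurements on any number of copies, so its definition gives no way to compute it.

In their work on the tensorization of quantum SDPI constants, Cao and Lu \cite{CL} introduced a family of maximal correlations $\mu_\kappa$, indexed by the weight functions $\kappa\in\Kset$ of the quantum $\chi^2_\kappa$ divergences. The member with $\kappa_{1/2}(x)=x^{-1/2}$ tensorizes. The member with the largest weight $\kappa_{\max}$ is exactly $\mu$ (Lemma~\ref{lem::measure}). Both weights belong to a subclass $\Kset^-\subset\Kset$ introduced in \cite{HKPR}. These definitions are recalled in \S~\ref{sec::prelim}.

Our main result says that, throughout $\Kset^-$, the optimization over the number of copies stops at two.

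\begin{theorem}\label{thm::main}
Let $\kappa\in\Kset$, and let all states be bipartite and finite-dimensional.
\begin{enumerate}[(i)]
\item If $\kappa\in\Kset^-$, then for any states $\rho_1,\dots,\rho_N$,
\begin{equation}\label{eqn::main}
\mu_\kappa(\rho_1\otimes\cdots\otimes\rho_N)\le\max_{1\le j\le N}\mu_\kappa(\rho_j\otimes\rho_j),
\end{equation}
and $\mu_\kappa(\rho^{\otimes N})=\mu_\kappa(\rho\otimes\rho)$ for every state $\rho$ and every $N\ge2$. In particular,
\begin{equation}\label{eqn::twoletter}
\mu^\infty(\rho)=\mu(\rho\otimes\rho).
\end{equation}
\item If $\kappa(x)>\kappa_{1/2}(x)$ for some $x$, then $\mu_\kappa(\rho\otimes\rho)>\mu_\kappa(\rho)$ for some two-qubit state $\rho$. This applies to every $\kappa\in\Kset^-$ other than $\kappa_{1/2}$.
\item If $\kappa(x)<\kappa_{1/2}(x)$ for some $x$, then for every $L$ there are a two-qubit state $\rho$ and an integer $N$ such that $\mu_\kappa(\rho^{\otimes N})>\mu_\kappa(\rho^{\otimes L})$.
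\end{enumerate}
\end{theorem}

Our second result measures how much the second copy can help.

\begin{theorem}\label{thm::gain}
\begin{enumerate}[(i)]
\item Every finite-dimensional bipartite state satisfies
\[
1-\mu^\infty(\rho)\ge\tfrac14\bigl(1-\mu(\rho)\bigr)^{3/2}.
\]
\item For every $\eps\in(0,1)$ there is a finite-dimensional state $\rho_\eps$ with
\[
1-\mu(\rho_\eps)=\eps,\qquad 1-\mu^\infty(\rho_\eps)\le2\sqrt2\,\eps^{3/2}.
\]
\item As $\eps\to0$, local measurements on $\rho_\eps\otimes\rho_\eps$ produce two bits, each with bias $o(1)$, that disagree with probability $O\bigl(\eps^{3/2}\log(1/\eps)\bigr)$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item If one party's system has dimension $n$, then \eqref{eqn::twoletter} and Lemma~\ref{lem::eigen} give $\mu^\infty(\rho)^2$ as the largest eigenvalue of an explicit matrix of size $n^4-1$.
\item Suppose that the copies of $\rho_\eps$ are measured one at a time, with measurements fixed in advance. By \eqref{eqn::witsenhausen} and \eqref{eqn::disagree} below, bits with bias $o(1)$ then disagree with probability at least $(\frac12-o(1))\eps$, however many copies are used. A joint measurement on two copies therefore reduces the error by an unbounded factor.
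\end{enumerate}
\end{remark}

Earlier quantum extensions of \eqref{eqn::witsenhausen} provide upper bounds on $\mu^\infty$. Beigi \cite{B} defined a maximal correlation that tensorizes and is monotone under local channels. Its optimizers need not be Hermitian, and so need not correspond to measurements; see \cite{BR}. Cao and Lu \cite{CL} proved that the $\chi^2_{\kappa_{1/2}}$ SDPI constant tensorizes and identified it with $\mu_{\kappa_{1/2}}^2$. George and Tomamichel \cite{GT} placed these two quantities in a one-parameter family of tensorizing coefficients, and extended most of the classical theory to quantum states. They left open Witsenhausen's criterion for asymptotic common data, which they traced to a question about stability under tensor products. Cao \cite{C} recently showed that SDPI constants do not tensorize for $\chi^2_{\kappa_{\max}}$ or for the relative entropy. We are not aware of an earlier finite formula for $\mu^\infty$ that is valid for all states.

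The proof of Theorem~\ref{thm::main}(i) has two ingredients. First, as in \cite{CL}, we write $\mu_\kappa^2$ as the top eigenvalue of an operator. This operator does not factor over tensor products, but an integral representation from \cite{HKPR} makes it an \emph{average} of operators that do. Second, we compare traces of its powers. On $N$ copies these traces are sums of moments of one real random variable, which is bounded independently of the power. Every moment of order at least two is then controlled by the second. Expressing moments of random matrix products through tensor powers is an old device \cite{Bell}, and the Cauchy--Schwarz step is a relative of Haagerup's inequality \cite{H}. For Theorem~\ref{thm::gain}, we bound the correlation of two non-Hermitian operators by measuring in their left and right singular bases. Comparisons in this spirit between quantum and classical spectral gaps appear in \cite{Basso}.

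\subsection*{Related approaches to many-copy problems}
One can recover tensorization by changing the quantity so that it includes a reference system. This leads to complete and conditional SDPI constants \cite{GR,HGNW}. Here we keep the operational quantity \eqref{eqn::mu} fixed. Pairing a channel with its complex conjugate has recently been shown to give exact multiplicativity for certain output norms \cite{Conj}, which is a two-letter phenomenon for a different optimization problem. Collective measurements are also known to increase Bell violations \cite{LD}. In our examples each copy serves as a phase reference for the other, a mechanism familiar from the theory of reference frames \cite{BRS}.

\subsection*{Contribution}
\begin{enumerate}[(i)]
\item Theorem~\ref{thm::main} computes $\mu^\infty$ for every finite-dimensional state. It also shows that $\mu_\kappa$ tensorizes only for $\kappa=\kappa_{1/2}$.
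\item Theorem~\ref{thm::gain} gives a dimension-free bound on the gain from collective measurements, with the optimal exponent $3/2$.
\item In Corollary~\ref{cor::operational} we obtain the exact threshold for simulating a classical Gaussian pair, the criterion for asymptotic common data left open in \cite{GT}, and the smallest monotone and tensorizing quantum extension of $\rr$.
\item Corollary~\ref{cor::sdpi} gives a two-letter formula for SDPI constants with input weight in $\Kset^-$ and output weight in the dual class $\Kset^+$.
\end{enumerate}

The preliminaries are collected in \S~\ref{sec::prelim}. The two theorems are proved in \S~\ref{sec::main} and \S~\ref{sec::gain}, and their consequences in \S~\ref{sec::connection}. Open questions are listed in \S~\ref{sec::outlook}.

\section{Preliminaries}\label{sec::prelim}

We recall the maximal correlations $\mu_\kappa$, express them as eigenvalues, and relate them to measurements.

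\medskip
{\bf\noindent Notations.} Hilbert spaces are finite-dimensional. A bipartite state $\rho$ on $\mathcal H_A\otimes\mathcal H_B$ has marginals $\sigma$ and $\tau$. We always restrict $\mathcal H_A$ and $\mathcal H_B$ to the supports of the marginals, so that $\sigma,\tau>0$. This does not change the distributions in \eqref{eqn::mu}. In a tensor product of bipartite states, the first party holds all the $A$ systems. The real spaces of Hermitian operators are $\HH_A$ and $\HH_B$. Left and right multiplication by $\sigma$ are $L_\sigma$ and $R_\sigma$, and $\Gamma_\sigma(F):=\sigma^{1/2}F\sigma^{1/2}$. For a positive definite superoperator $\mathscr S$, we write $\Inner{F}{G}_{\mathscr S}:=\tr(F^\dagger\mathscr S(G))$ and denote its norm by $\Norm{\cdot}_{\mathscr S}$. We use Kadison's inequality \cite{K}: $\Phi(F)^2\le\Phi(F^2)$ for every positive unital map $\Phi$ and every Hermitian $F$.

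\subsection{$\kappa$-quantum maximal correlations}

Let $\Kset$ be the set of operator monotone decreasing functions $\kappa:(0,\infty)\to(0,\infty)$ with $\kappa(1)=1$ and $x\kappa(x)=\kappa(x^{-1})$. Following \cite{CL}, put $\mho_\sigma^\kappa:=L_\sigma\,\kappa(L_\sigma R_\sigma^{-1})$. We allow the two parties to use different weights.

\begin{defn}
For $\kappa,\kappa'\in\Kset$, let
\[
\mu_{\kappa,\kappa'}(\rho):=\max\Abs{\tr(\rho\,F\otimes G^\dagger)},
\]
where $F$ and $G$ range over all operators with
\[
\tr(\sigma F)=\tr(\tau G)=0,\qquad \Norm{F}_{\mho_\sigma^\kappa}\le1,\qquad\Norm{G}_{\mho_\tau^{\kappa'}}\le1.
\]
The $\kappa$-quantum maximal correlation of \cite[Def.~16]{CL} is $\mu_\kappa:=\mu_{\kappa,\kappa}$.
\end{defn}

It is convenient to describe $\kappa$ by the function
\[
w_\kappa(u):=\frac{\kappa_{1/2}(e^u)}{\kappa(e^u)},\qquad u\in\Real.
\]
It is continuous, positive and even, with $w_\kappa(0)=1$. In an eigenbasis of $\sigma$ with eigenvalues $s_j$,
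\begin{equation}\label{eqn::norm}
\Norm{F}^2_{\mho_\sigma^\kappa}=\sum_{j,m}\frac{\sqrt{s_js_m}}{w_\kappa(\log s_j-\log s_m)}\Abs{F_{jm}}^2 .
\end{equation}

\subsection{The class $\Kset^-$}

A weight $\kappa\in\Kset$ belongs to $\Kset^-$ if there is a probability measure $\nu_\kappa$ on $\Real$ such that
\begin{equation}\label{eqn::bochner}
w_\kappa(u)=\int e^{itu}\ud\nu_\kappa(t).
\end{equation}
This agrees with the definition by complete positivity in \cite{HKPR}; see Theorem~3.4 there and the discussion after it. We only use \eqref{eqn::bochner}. It implies $w_\kappa\le1$, that is, $\kappa\ge\kappa_{1/2}$.

\begin{example}\label{eg::weights}
For $\kappa_{\max}(x)=\frac{1+x}{2x}$ we have $\mho_\sigma^{\kappa_{\max}}=\frac12(L_\sigma+R_\sigma)$ and
\[
w_{\kappa_{\max}}(u)=\frac1{\cosh(u/2)}=\int e^{itu}\frac{\ud t}{\cosh(\pi t)}.
\]
Hence $\kappa_{\max}\in\Kset^-$. By rescaling, $\Kset^-$ contains the whole family $\kappa_\alpha(x)=\frac12(x^{-\alpha}+x^{\alpha-1})$ with $\alpha\in[0,1]$, for which $w_{\kappa_\alpha}(u)=1/\cosh((\frac12-\alpha)u)$. It also contains $\kappa(x)=\frac{x-1}{x\log x}$, since $\frac{u/2}{\sinh(u/2)}$ is the characteristic function of a logistic distribution.
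\end{example}

\subsection{Eigenvalue formalism of maximal correlations}

Regard $\HH_A$ and $\HH_B$ as \emph{real} Euclidean spaces with the inner products $\Inner{\cdot}{\cdot}_{\Gamma_\sigma}$ and $\Inner{\cdot}{\cdot}_{\Gamma_\tau}$. The identity is a unit vector in each of them. Its orthogonal complements are
\[
\sA:=\{F\in\HH_A:\tr(\sigma F)=0\},\qquad \sB:=\{G\in\HH_B:\tr(\tau G)=0\}.
\]
Define $\sT:\HH_A\to\HH_B$ by
\[
\Inner{G}{\sT(F)}_{\Gamma_\tau}=\tr(\rho\,F\otimes G).
\]
The maps $U_t(F):=\sigma^{it}F\sigma^{-it}$ and $V_t(G):=\tau^{it}G\tau^{-it}$ are orthogonal and fix the identity. Let $W_A$ multiply the entry $F_{jm}$ by $w_\kappa(\log s_j-\log s_m)$, and define $W_B$ in the same way from $\tau$ and $\kappa'$. These two operators are self-adjoint and positive definite, and they also fix the identity.

\begin{lemma}\label{lem::eigen}
Let $\kappa,\kappa'\in\Kset$.
\begin{enumerate}[(i)]
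\item We have $\sT(\unit)=\unit$, $\sT^*(\unit)=\unit$ and $\Norm{\sT}\le1$. In particular, $\sT$ maps $\sA$ into $\sB$.
\item The maximum defining $\mu_{\kappa,\kappa'}(\rho)$ is attained at Hermitian operators, and
\[
\mu_{\kappa,\kappa'}(\rho)=\bigl\lVert W_B^{1/2}\sT W_A^{1/2}\big|_{\sA}\bigr\rVert .
\]
The operator $\Upsilon:=W_A\sT^*W_B\sT$ on $\sA$ has nonnegative eigenvalues, and the largest is $\mu_{\kappa,\kappa'}(\rho)^2$.
\item If $\kappa,\kappa'\in\Kset^-$, then $W_A=\int U_t\ud\nu_\kappa(t)$ and $W_B=\int V_t\ud\nu_{\kappa'}(t)$.
\end{enumerate}
\end{lemma}

On a zero-dimensional space, the largest eigenvalue is understood to be $0$.

\begin{proof}
(i) Explicitly, $\sT(F)=\Gamma_\tau^{-1}\bigl(\tr_A[\rho(F\otimes\unit)]\bigr)$, which is a positive unital map. The adjoint $\sT^*$ has the same form with the parties exchanged. Thus $\sT^*\sT$ is positive and unital, so it does not increase the operator norm of a Hermitian matrix. Its eigenvalues are therefore at most $1$.

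(ii) After multiplying $F$ by a phase, we may assume $\tr(\rho\,F\otimes G^\dagger)\ge0$. Write $F=F_1+iF_2$ and $G=G_1+iG_2$ with $F_1,F_2\in\sA$ and $G_1,G_2\in\sB$. Then
\[
\tr(\rho\,F\otimes G^\dagger)=\tr(\rho\,F_1\otimes G_1)+\tr(\rho\,F_2\otimes G_2).
\]
Since $w_\kappa$ is even, the squared norm \eqref{eqn::norm} of $F$ is the sum of those of $F_1$ and $F_2$. The same holds for $G$. By the Cauchy--Schwarz inequality, Hermitian operators suffice. For these, \eqref{eqn::norm} reads $\Norm{F}_{\mho_\sigma^\kappa}=\lVert W_A^{-1/2}F\rVert_{\Gamma_\sigma}$, which gives the norm formula. Finally, $\Upsilon$ is similar to the positive semidefinite operator $W_A^{1/2}\sT^*W_B\sT W_A^{1/2}$.

(iii) The map $U_t$ multiplies $F_{jm}$ by $e^{it(\log s_j-\log s_m)}$. Now apply \eqref{eqn::bochner}.
\end{proof}

\subsection{Local measurements}

\begin{lemma}\label{lem::measure}
We have $\mu=\mu_{\kappa_{\max}}$, and the supremum defining $\mu(\rho)$ is attained by projective measurements.
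\end{lemma}

\begin{proof}
For Hermitian $F$, the squared norm \eqref{eqn::norm} with $\kappa=\kappa_{\max}$ is $\tr(\sigma F^2)$. Given measurements and real functions $f,g$ of their outcomes, put $F=\sum_xf(x)M_x$ and $G=\sum_yg(y)M'_y$. Then $\tr(\rho\,F\otimes G)=\ee fg$ and $\tr(\sigma F)=\ee f$. Kadison's inequality gives $\tr(\sigma F^2)\le\ee f^2$. The same relations hold for $G$, so $\mu\le\mu_{\kappa_{\max}}$. For the reverse inequality, measure the Hermitian optimizers from Lemma~\ref{lem::eigen}(ii).
\end{proof}

It is clear from \eqref{eqn::mu} that $\mu$ does not increase under local channels and equals $\rr$ on classical states. We also record that, for $\{\pm1\}$-valued $X,Y$ with joint law $P$,
\begin{equation}\label{eqn::disagree}
4\Pr(X\ne Y)\ge\Var(X-Y)\ge\bigl(1-\rr(P)\bigr)(\Var X+\Var Y).
\end{equation}

\section{Proof of Theorem~\ref{thm::main}}\label{sec::main}

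\subsection{Two copies suffice}\label{subsec::suffice}

We prove part (i) for $\mu_{\kappa,\kappa'}$ with arbitrary $\kappa,\kappa'\in\Kset^-$, because this form is needed in \S~\ref{sec::connection}.

\medskip
{\bf\noindent Setting up:} Let $\sA_j,\sB_j,\sT_j,U_{j,t},V_{j,t}$ be the objects associated with $\rho_j$, and let $d_j:=\dim\sA_j$. Symbols without the index $j$ refer to $\rho_1\otimes\cdots\otimes\rho_N$. The Euclidean space $\HH_A$ is the real tensor product of the spaces $\Real\unit\oplus\sA_j$. Suppressing identity factors, we obtain the orthogonal decomposition
\[
\sA=\bigoplus_{\emptyset\ne J\subset\{1,\dots,N\}}\sA_J,\qquad\sA_J:=\bigotimes_{j\in J}\sA_j,
\]
and likewise for $\sB$. On the summands indexed by $J$,
\begin{equation}\label{eqn::factor}
\sT=\bigotimes_{j\in J}\sT_j,\qquad U_t=\bigotimes_{j\in J}U_{j,t},\qquad V_t=\bigotimes_{j\in J}V_{j,t}.
\end{equation}
By Lemma~\ref{lem::eigen}(iii), $W_A$ and $W_B$ preserve the summands. Hence $\Upsilon=\bigoplus_J\Upsilon_J$, where $\Upsilon_J$ depends only on the states $\rho_j$ with $j\in J$. Writing $\theta_J$ for its largest eigenvalue, we have
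\begin{equation}\label{eqn::sectors}
\mu_{\kappa,\kappa'}(\rho_1\otimes\cdots\otimes\rho_N)^2=\max_{J\neq\emptyset}\theta_J .
\end{equation}
In particular, adding a tensor factor cannot decrease $\mu_{\kappa,\kappa'}$. Put $m_j:=\mu_{\kappa,\kappa'}(\rho_j\otimes\rho_j)$. Then $\theta_{\{j\}}=\mu_{\kappa,\kappa'}(\rho_j)^2\le m_j^2$, and it remains to bound $\theta_J$ for $|J|\ge2$.

\medskip
{\bf\noindent Step (I): Traces as moments.} Fix $k\ge1$. Let $t_1,\dots,t_k$ have law $\nu_\kappa$ and let $t'_1,\dots,t'_k$ have law $\nu_{\kappa'}$, all independent. Using the same times for every $j$, define
\[
Z_j:=\tr_{\sA_j}\Bigl[\bigl(U_{j,t_1}\sT_j^*V_{j,t'_1}\sT_j\bigr)\cdots\bigl(U_{j,t_k}\sT_j^*V_{j,t'_k}\sT_j\bigr)\Bigr].
\]
This is the trace of a contraction on a real Euclidean space of dimension $d_j$. Therefore
\begin{equation}\label{eqn::Z}
Z_j\in\Real,\qquad\Abs{Z_j}\le d_j.
\end{equation}
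Expand each factor $W_A$ and $W_B$ in $\Upsilon_J^k$ by Lemma~\ref{lem::eigen}(iii). For fixed times, \eqref{eqn::factor} shows that the resulting operator is a tensor product over $j\in J$. Thus
\begin{equation}\label{eqn::moment}
\tr\Upsilon_J^k=\ee\prod_{j\in J}Z_j.
\end{equation}
Apply the same identity to the state $\rho_j\otimes\rho_j$ and its summand $\sA_j\otimes\sA_j$. This summand has dimension $d_j^2$, and the eigenvalues there lie in $[0,m_j^2]$. We obtain
\begin{equation}\label{eqn::second}
\ee Z_j^2\le d_j^2\,m_j^{2k}.
\end{equation}

\medskip
{\bf\noindent Step (II): Comparison of moments.} Choose distinct $a,b\in J$. Since $\Upsilon_J$ has nonnegative eigenvalues, \eqref{eqn::Z}--\eqref{eqn::second} give
\[
\theta_J^k\le\ee\prod_{j\in J}Z_j
\le\Bigl(\prod_{j\in J\setminus\{a,b\}}d_j\Bigr)\sqrt{\ee Z_a^2\;\ee Z_b^2}
\le\Bigl(\prod_{j\in J}d_j\Bigr)(m_am_b)^k .
\]
The prefactor does not depend on $k$. Taking $k$-th roots and letting $k\to\infty$ yields $\theta_J\le m_am_b$. Together with \eqref{eqn::sectors}, this proves \eqref{eqn::main}. For $N\ge2$ identical factors, the reverse inequality was noted after \eqref{eqn::sectors}. Formula \eqref{eqn::twoletter} now follows from Example~\ref{eg::weights} and Lemma~\ref{lem::measure}.\qed

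\subsection{Two-qubit states}

Parts (ii) and (iii) use one family of states. For $u>0$, let $p=1/(1+e^u)$ and $v=p(1-p)$. For $0\le c\le v$, let $\rho_{u,c}=\Ket\phi\Bra\phi+\Ket\chi\Bra\chi$, where
\[
\Ket\phi=\sqrt{1-p-c}\,\Ket{00}+\sqrt{p-c}\,\Ket{11},\qquad\Ket\chi=\sqrt c\,(\Ket{01}+\Ket{10}).
\]
Both marginals equal $\operatorname{diag}(1-p,p)$. Put $b:=\Bra{00}\rho_{u,c}\Ket{11}$, so that $b^2=v-c+c^2$.

The Pauli matrices $\sigma_X,\sigma_Y$ and the matrix $\Ket1\Bra1-p\unit$ form an orthogonal basis of $\sA$ for the norm \eqref{eqn::norm}. Their squared norms are $2\sqrt v/w_\kappa(u)$, $2\sqrt v/w_\kappa(u)$ and $v$. The state is real and commutes with $\sigma_Z\otimes\sigma_Z$, so the form $\tr(\rho_{u,c}\,F\otimes G)$ is diagonal in this basis. Its entries are $2(b+c)$, $2(c-b)$ and $v-c$. Hence
\begin{equation}\label{eqn::qubit_one}
\mu_\kappa(\rho_{u,c})=\max\Bigl\{w_\kappa(u)\frac{b+c}{\sqrt v},\ 1-\frac cv\Bigr\}.
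\end{equation}

\medskip
{\bf\noindent Proof of part (ii).} On two copies, let each party use $F=\Ket{01}\Bra{10}+\Ket{10}\Bra{01}$. This observable has mean zero, and its squared norm is $2v$ for every $\kappa$. Moreover, $\tr(\rho_{u,c}^{\otimes2}\,F\otimes F)=2(b^2+c^2)$. Therefore
\begin{equation}\label{eqn::qubit_two}
\mu_\kappa(\rho_{u,c}\otimes\rho_{u,c})\ge\frac{b^2+c^2}{v}=1-\frac cv+\frac{2c^2}v.
\end{equation}
By assumption, $w_\kappa(u)<1$ for some $u>0$. As $c\to0$, the two entries in \eqref{eqn::qubit_one} tend to $w_\kappa(u)$ and $1$. For small $c>0$ we thus have $\mu_\kappa(\rho_{u,c})=1-c/v$, which is strictly smaller than \eqref{eqn::qubit_two}.\qed

\medskip
{\bf\noindent Proof of part (iii).} Choose $u>0$ with $w_\kappa(u)>1$, and take the pure state $\rho=\rho_{u/N,0}$, with its corresponding value of $v$. On $N$ copies, the observable $F=\Ket{0\cdots0}\Bra{1\cdots1}+\Ket{1\cdots1}\Bra{0\cdots0}$ has mean zero and squared norm $2v^{N/2}/w_\kappa(u)$. Also, $\tr(\rho^{\otimes N}F\otimes F)=2v^{N/2}$. Thus $\mu_\kappa(\rho^{\otimes N})\ge w_\kappa(u)>1$. On the other hand, Lemma~\ref{lem::eigen}(i) and (ii) give
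\[
\mu_\kappa(\rho^{\otimes L})\le\sqrt{\Norm{W_A}\Norm{W_B}}=\max_{\ell=0,\dots,L}w_\kappa(\ell u/N),
\]
which tends to $1$ as $N\to\infty$.\qed

\begin{remark}
\begin{enumerate}[(i)]
\item For a concrete case, take $\Ket\phi=(5\Ket{00}+\Ket{11})/\sqrt{28}$ and $\Ket\chi=(\Ket{01}+\Ket{10})/\sqrt{28}$. Then $\mu(\rho)=6/13$, while $\mu(\rho\otimes\rho)\ge1/2$.
\item For $\kappa_{\max}$ we have $\Norm{W_A},\Norm{W_B}\le1$, so \eqref{eqn::sectors} gives $\mu^\infty\le\max\{\mu,\mu_{\kappa_{1/2}}^2\}$. When $c=v$, this and \eqref{eqn::qubit_one} give $\mu^\infty=4v$ and $\mu_{\kappa_{1/2}}=2\sqrt v$. The tensorizing bound $\mu_{\kappa_{1/2}}$ can therefore exceed $\mu^\infty$ by an arbitrarily large factor.
\end{enumerate}
\end{remark}

\section{Proof of Theorem~\ref{thm::gain}}\label{sec::gain}

\subsection{The dimension-free bound}

The matrix blocks of a two-copy observable are non-Hermitian operators on one copy. We measure their size by
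\[
[F]_\sigma:=\bigl(\tr(\sigma F^\dagger F)\,\tr(\sigma FF^\dagger)\bigr)^{1/4}.
\]

\begin{lemma}\label{lem::nonhermitian}
Let $m=\mu(\rho)$ and $\gamma=\bigl(1-\frac12(1-m)^{3/2}\bigr)^{1/2}$. For all operators $F,G$ with $\tr(\sigma F)=\tr(\tau G)=0$,
\[
\Abs{\tr(\rho\,F\otimes G)}\le\gamma\,[F]_\sigma[G]_\tau .
\]
\end{lemma}

We first deduce part (i) of the theorem and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm::gain}(i)]
Since $\gamma\le1-\frac14(1-m)^{3/2}$, it is enough by \eqref{eqn::twoletter} to show $\mu(\rho\otimes\rho)\le\gamma$. We have $m\le\gamma$. By \eqref{eqn::sectors}, we therefore only need to consider $F\in\sA\otimes\sA$ and $G\in\sB\otimes\sB$ with $\tr(\sigma^{\otimes2}F^2)\le1$ and $\tr(\tau^{\otimes2}G^2)\le1$.

Write $\sigma=\sum_is_i\Ket i\Bra i$ and $\Ket\psi=\sum_i\sqrt{s_i}\Ket{ii}$. A purification of $\rho$ also purifies $\sigma$, so $\rho=(\id\otimes\chan)(\Ket\psi\Bra\psi)$ for a channel $\chan$ with $\chan(\sigma)=\tau$. Use this representation for the second copy, and put $G'=(\id\otimes\chan^\dagger)(G)$. By Kadison's inequality, $\tr\bigl((\tau\otimes\sigma)G'^2\bigr)\le1$.

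Expand $F=\sum_{i,j}F_{ij}\otimes\Ket i\Bra j$ and $G'=\sum_{i,j}G'_{ij}\otimes\Ket i\Bra j$. All blocks have mean zero, so Lemma~\ref{lem::nonhermitian} gives
\begin{equation}\label{eqn::blocks}
\tr(\rho^{\otimes2}F\otimes G)=\sum_{i,j}\sqrt{s_is_j}\,\tr(\rho\,F_{ij}\otimes G'_{ij})
\le\gamma\sum_{i,j}\sqrt{s_is_j}\,[F_{ij}]_\sigma[G'_{ij}]_\tau .
\end{equation}
By the inequality of arithmetic and geometric means,
\[
\sum_{i,j}\sqrt{s_is_j}\,[F_{ij}]_\sigma^2\le\frac12\sum_{i,j}\Bigl(s_i\tr(\sigma F_{ij}F_{ij}^\dagger)+s_j\tr(\sigma F_{ij}^\dagger F_{ij})\Bigr)=\tr(\sigma^{\otimes2}F^2)\le1.
\]
The same bound holds for $G'$. By the Cauchy--Schwarz inequality, \eqref{eqn::blocks} is at most $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::nonhermitian}]
We may assume $[F]_\sigma=[G]_\tau=1$. Define $a,b\in\Real$ by
\[
\tr(\sigma F^\dagger F)=e^{-2a},\quad\tr(\sigma FF^\dagger)=e^{2a},\quad\tr(\tau G^\dagger G)=e^{-2b},\quad\tr(\tau GG^\dagger)=e^{2b}.
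\]
Put $z=e^{-|a|-|b|}$ and $C=\Abs{\tr(\rho\,F\otimes G)}$. We bound $C$ in two ways.

\smallskip
{\noindent\emph{Step (I).}} Lemma~\ref{lem::measure} and the definition of $\mu_{\kappa_{\max}}$ give
\begin{equation}\label{eqn::bound_one}
C^2\le m^2\cosh(2a)\cosh(2b)\le m^2\,\frac{z^2+z^{-2}}2.
\end{equation}

\smallskip
{\noindent\emph{Step (II).}} Take singular value decompositions $F=\sum_ix_i\Ket{e_i'}\Bra{e_i}$ and $G=\sum_jy_j\Ket{h_j'}\Bra{h_j}$, with full orthonormal bases. Measuring in these bases gives two distributions,
\[
P(i,j)=\Bra{e_ih_j}\rho\Ket{e_ih_j},\qquad P'(i,j)=\Bra{e'_ih'_j}\rho\Ket{e'_ih'_j}.
\]
Both have maximal correlation at most $m$. Let $p,q$ be the marginals of $P$ and $p',q'$ those of $P'$. They are strictly positive because $\sigma,\tau>0$. Define
\[
f_i=x_i\Bigl(\frac{p_i'}{p_i}\Bigr)^{1/4},\quad f'_i=x_i\Bigl(\frac{p_i}{p'_i}\Bigr)^{1/4},\quad
g_j=y_j\Bigl(\frac{q_j'}{q_j}\Bigr)^{1/4},\quad g'_j=y_j\Bigl(\frac{q_j}{q'_j}\Bigr)^{1/4}.
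\]
Positivity of $\rho$, followed by the Cauchy--Schwarz inequality, yields
\begin{equation}\label{eqn::two_distributions}
C^2\le\Bigl(\sum_{i,j}x_iy_j\sqrt{P(i,j)P'(i,j)}\Bigr)^2\le\ee_P[fg]\ \ee_{P'}[f'g'].
\end{equation}
Since $\sum_ip_ix_i^2=e^{-2a}$ and $\sum_ip'_ix_i^2=e^{2a}$, we have
\[
\ee_Pf^2=\ee_{P'}f'^2=\sum_ix_i^2\sqrt{p_ip_i'}\le1
\]
and
\[
\ee_Pf=\sum_i\bigl(x_i\sqrt{p_i}\bigr)(p_ip_i')^{1/4}\le e^{-a}\Bigl(\sum_i\sqrt{p_ip_i'}\Bigr)^{1/2}\le e^{-a}.
\]
Hence $\ee_Pf\le\min\{1,e^{-a}\}$, and in the same way $\ee_{P'}f'\le\min\{1,e^{a}\}$. The corresponding bounds hold for $g$ and $g'$. The numbers $z_1:=\ee_Pf\,\ee_Pg$ and $z_2:=\ee_{P'}f'\,\ee_{P'}g'$ thus lie in $[0,1]$ and satisfy $z_1z_2\le z$.

Because $\rr(P)\le m$,
\[
\ee_P[fg]\le z_1+m\sqrt{\bigl(1-(\ee_Pf)^2\bigr)\bigl(1-(\ee_Pg)^2\bigr)}\le m+(1-m)z_1.
\]
Similarly, $\ee_{P'}[f'g']\le m+(1-m)z_2$. The product of these two bounds equals
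\[
m+(1-m)z_1z_2-m(1-m)(1-z_1)(1-z_2).
\]
So \eqref{eqn::two_distributions} gives
\begin{equation}\label{eqn::bound_two}
C^2\le1-(1-m)(1-z).
\end{equation}

\smallskip
{\noindent\emph{Step (III).}} If $1-z\ge\frac12\sqrt{1-m}$, then \eqref{eqn::bound_two} gives $C^2\le\gamma^2$. Otherwise,
\[
1-m>4(1-z)^2\ge\frac{(1-z^2)^2}{1+z^4}=1-\frac2{z^2+z^{-2}},
\]
and \eqref{eqn::bound_one} gives $C^2\le m\le\gamma^2$.
\end{proof}

\subsection{States attaining the exponent}

Fix $\eps\in(0,1)$ and define $\delta>0$ by $1-\eps=1/\cosh\delta$. On $\mathbb C^n$, let $\sigma=\operatorname{diag}(s_0,\dots,s_{n-1})$ be the state with $s_k$ proportional to $e^{-2\delta k}$. Put $\beta:=\sum_{k=0}^{n-2}\sqrt{s_ks_{k+1}}$. As $n\to\infty$, we have $\beta\to e^{-\delta}$. Moreover, $(1-e^{-\delta})^2=\eps(1+e^{-2\delta})<2\eps$. We can therefore fix $n\ge\max\{2,1/\delta\}$ such that
\begin{equation}\label{eqn::beta}
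1-\beta\le\sqrt{2\eps}.
\end{equation}
Let $\Ket\psi=\sum_k\sqrt{s_k}\Ket{kk}$ and $\Ket{\xi_\vartheta}=\sum_k\sqrt{s_k}e^{ik\vartheta}\Ket k$. With $\vartheta$ uniform on the circle, define
\[
\rho_\eps:=(1-\eps)\Ket\psi\Bra\psi+\eps\,\ee\bigl[\Ket{\xi_\vartheta}\Bra{\xi_\vartheta}\otimes\Ket{\xi_{-\vartheta}}\Bra{\xi_{-\vartheta}}\bigr].
\]
Both marginals equal $\sigma$. The second term destroys the correlation of the level $k$, but nearly preserves that of the phase.

For Hermitian $F$ and $G$,
\[
\tr(\rho_\eps\,F\otimes G^\tp)=(1-\eps)Q_0(F,G)+\eps\,Q_1(F,G),
\]
where
\[
Q_0(F,G):=\Inner FG_{\Gamma_\sigma},\qquad Q_1(F,G):=\ee\bigl[\Bra{\xi_\vartheta}F\Ket{\xi_\vartheta}\Bra{\xi_\vartheta}G\Ket{\xi_\vartheta}\bigr].
\]
Both forms are symmetric and positive semidefinite. Let $F^{(\ell)}$ be the part of $F$ on its $\ell$-th diagonal. By Parseval's identity,
\begin{equation}\label{eqn::parseval}
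Q_1(F,F)=\sum_\ell\Bigl\lvert\sum_k\sqrt{s_ks_{k+\ell}}\,F_{k,k+\ell}\Bigr\rvert^2.
\end{equation}
Since $\sum_k\sqrt{s_ks_{k+\ell}}\le1$, the $\ell$-th term is at most $\lVert F^{(\ell)}\rVert_{\Gamma_\sigma}^2$. In particular, $Q_1\le Q_0$.

\begin{proof}[Proof of Theorem~\ref{thm::gain}(ii)]
Transposition preserves means and variances in the state $\sigma$. Hence $\mu(\rho_\eps)$ is the maximum of $\tr(\rho_\eps F\otimes F^\tp)/\tr(\sigma F^2)$ over nonzero $F\in\sA$. For such $F$, the term $\ell=0$ in \eqref{eqn::parseval} vanishes. Thus
\[
\tr(\rho_\eps F\otimes F^\tp)\le(1-\eps)\lVert F^{(0)}\rVert^2_{\Gamma_\sigma}+\sum_{\ell\ne0}\lVert F^{(\ell)}\rVert^2_{\Gamma_\sigma},
\qquad
\tr(\sigma F^2)=\sum_\ell\cosh(\ell\delta)\lVert F^{(\ell)}\rVert^2_{\Gamma_\sigma}.
\]
By the choice of $\delta$, the ratio is at most $1-\eps$. Equality holds for diagonal $F$, so $\mu(\rho_\eps)=1-\eps$.

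Next let $S=\sum_{k=0}^{n-2}\Ket k\Bra{k+1}$. Direct calculation gives
\[
\tr(\sigma SS^\dagger)\tr(\sigma S^\dagger S)=\beta^2,\qquad\tr(\rho_\eps\,S\otimes S)=(1-\eps)\beta+\eps\beta^2,\qquad\tr(\rho_\eps\,S\otimes S^\dagger)=0.
\]
On two copies, let each party measure $S\otimes S^\dagger+S^\dagger\otimes S$. The outcomes have mean zero, variance $2\beta^2$ and covariance $2\bigl((1-\eps)\beta+\eps\beta^2\bigr)^2$. By \eqref{eqn::beta},
\[
\mu(\rho_\eps\otimes\rho_\eps)\ge\bigl(1-\eps(1-\beta)\bigr)^2\ge1-2\sqrt2\,\eps^{3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::gain}(iii)]
Let $\vartheta_1,\vartheta_2$ be independent and uniform. Put
\[
\Ket\Xi=\Ket{\xi_{\vartheta_1}}\otimes\Ket{\xi_{\vartheta_2}},\qquad h=\sgn\cos(\vartheta_1-\vartheta_2),\qquad H=\ee\bigl[h\Ket\Xi\Bra\Xi\bigr].
\]
The parties measure $F:=\sgn H$ and $F^\tp$, with the convention $\sgn0=1$. A common shift of the two phases leaves $h$ unchanged. Hence $H$ commutes with the total level $k_1+k_2$, and $F$ commutes with $\sigma^{\otimes2}$. Since $F^2=\unit$, it follows that $Q_0^{\otimes2}(F,F)=1$.

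We claim that $\zeta:=1-\tr|H|=O(\delta\log(1/\delta))$. Any measurement on $\Ket\Xi$ with an outcome $h'\in\{\pm1\}$ satisfies $\ee hh'\le\tr|H|$, so it suffices to exhibit a good one. Apply to each factor the phase measurement with effects
\[
\sum_{k,l}e^{i(k-l)\varphi}\Ket k\Bra l\,\frac{\ud\varphi}{2\pi}.
\]
Its error $\omega=\varphi-\vartheta$, taken in $[-\pi,\pi)$, is independent of $\vartheta$. Summing a geometric series and using $n\delta\ge1$, we see that the density of $\omega$ is
\[
\frac1{2\pi}\Bigl\lvert\sum_k\sqrt{s_k}e^{ik\omega}\Bigr\rvert^2\le\frac{2s_0}{\pi\Abs{1-e^{-\delta+i\omega}}^2}=O\Bigl(\frac\delta{\delta^2+\omega^2}\Bigr).
\]
So $\ee|\omega|=O(\delta\log(1/\delta))$. The guess $h'=\sgn\cos(\varphi_1-\varphi_2)$ differs from $h$ with probability at most $2\ee|\omega|/\pi$. This proves the claim.

The random variable $f=\Bra\Xi F\Ket\Xi\in[-1,1]$ satisfies $\ee fh=1-\zeta$. Hence $\ee|f-h|=\zeta$. Since $\ee h=0$, the mean $\ee f$ of either output is at most $\zeta$ in absolute value. Also, $Q_1^{\otimes2}(F,F)=\ee f^2\ge1-2\zeta$. From $0\le Q_1\le Q_0$ we see that both $Q_0\otimes Q_1$ and $Q_1\otimes Q_0$ dominate $Q_1^{\otimes2}$. Therefore
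\[
\tr(\rho_\eps^{\otimes2}\,F\otimes F^\tp)\ge(1-\eps)^2+\bigl(1-(1-\eps)^2\bigr)(1-2\zeta)\ge1-4\eps\zeta.
\]
The outputs disagree with probability at most $2\eps\zeta$. Finally, $\delta\sim\sqrt{2\eps}$ as $\eps\to0$.
\end{proof}

\section{Connection to non-interactive simulation and SDPI constants}\label{sec::connection}

\subsection{Simulation without communication}

We say that $\rho$ \emph{simulates} a law on $\Real^2$ if that law is a weak limit of output laws of real-valued local measurements on tensor powers of $\rho$. We say that $\rho$ has \emph{asymptotic common data} if local measurements on its tensor powers produce bits whose variances stay bounded away from zero and whose disagreement probability tends to zero. Given Theorems~\ref{thm::main} and~\ref{thm::gain}, the first two statements below follow by the classical arguments of \cite{W}.

\begin{coro}\label{cor::operational}
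For finite-dimensional bipartite states, the following hold.
\begin{enumerate}[(i)]
\item The state $\rho$ simulates the standard bivariate Gaussian law with correlation $r$ if and only if $|r|\le\mu(\rho\otimes\rho)$.
\item The state $\rho$ has asymptotic common data if and only if local measurements on one copy produce two non-constant bits that always agree.
\item The function $\rho\mapsto\mu(\rho\otimes\rho)$ equals $\rr$ on classical states, does not increase under local channels, and satisfies the tensorization identity \eqref{eqn::witsenhausen}. It is the smallest function with these three properties.
\end{enumerate}
\end{coro}

\begin{proof}
(i) Suppose the outputs converge weakly to the Gaussian pair. Clip both outputs to $[-R,R]$. By \eqref{eqn::twoletter}, their correlation coefficient is at most $\mu(\rho\otimes\rho)$ in absolute value. Passing to the weak limit and then letting $R\to\infty$ gives $|r|\le\mu(\rho\otimes\rho)$.

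Conversely, the case $r=0$ needs only private randomness. If $0<|r|\le\mu(\rho\otimes\rho)$, measure the optimal observables on disjoint pairs of copies. The second party multiplies each outcome by an independent random sign with mean $r/\mu(\rho\otimes\rho)$. This produces independent, identically distributed pairs with zero means, unit variances and correlation $r$. The central limit theorem finishes the proof.

(ii) If $\rho$ has asymptotic common data, then $\mu^\infty(\rho)=1$ by \eqref{eqn::disagree}. Theorem~\ref{thm::gain}(i) gives $\mu(\rho)=1$. By Lemma~\ref{lem::measure}, one copy yields outcomes with zero means, unit variances and $\ee XY=1$. Thus $X=Y$ almost surely, and their signs are the required bits. The converse is immediate.

(iii) The first property follows from \eqref{eqn::witsenhausen}, and the second from \eqref{eqn::mu}. The third follows from monotonicity and \eqref{eqn::main}, applied with each factor repeated twice. If $\widetilde\mu$ also has these properties, then $\widetilde\mu(\rho)=\widetilde\mu(\rho\otimes\rho)\ge\rr(P)$ for every $P$ obtained by measuring $\rho\otimes\rho$ locally.
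\end{proof}

\subsection{SDPI constants with two weights}

The quantum $\chi^2_\kappa$ divergence \cite{T} is
\[
\chi^2_\kappa(\omega\,\|\,\sigma)=\Norm{\omega-\sigma}^2_{\Omega_\sigma^\kappa},\qquad\Omega_\sigma^\kappa:=R_\sigma^{-1}\kappa(L_\sigma R_\sigma^{-1}).
\]
For a channel $\chan$ with $\sigma,\chan(\sigma)>0$, define
\[
\eta_{\kappa\to\kappa'}(\chan,\sigma):=\sup_{\omega\ne\sigma}\frac{\chi^2_{\kappa'}(\chan(\omega)\,\|\,\chan(\sigma))}{\chi^2_\kappa(\omega\,\|\,\sigma)},
\]
where $\omega$ ranges over states. The map $\kappa\mapsto\widehat\kappa$, with $\widehat\kappa(x):=1/\kappa(x^{-1})$, is an involution of $\Kset$. The class $\Kset^+$ consists of those $\kappa$ with $\widehat\kappa\in\Kset^-$ \cite[Prop.~2.5 and Eq.~(2.17)]{HKPR}. By Example~\ref{eg::weights}, it contains the Bures weight $\kappa_{\min}(x)=\frac2{1+x}$ and the Bogoliubov--Kubo--Mori weight $\frac{\log x}{x-1}$.

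\begin{coro}\label{cor::sdpi}
Let $\chan$ be a channel between finite-dimensional systems, with $\sigma,\chan(\sigma)>0$. If $\kappa\in\Kset^-$ and $\kappa'\in\Kset^+$, then
\[
\eta_{\kappa\to\kappa'}(\chan^{\otimes N},\sigma^{\otimes N})=\eta_{\kappa\to\kappa'}(\chan^{\otimes2},\sigma^{\otimes2})\qquad\text{for all }N\ge2.
\]
For $(\kappa,\kappa')=(\kappa_{\max},\kappa_{\min})$, this number is the largest classical $\chi^2$ SDPI constant obtained by encoding into an ensemble with average $\sigma^{\otimes N}$, applying $\chan^{\otimes N}$, and measuring the output.
\end{coro}

\begin{proof}
Let $\tau=\chan(\sigma)$ and $\rho=(\id\otimes\chan)(\Ket\psi\Bra\psi)$, where $\Ket\psi=\sum_i\sqrt{s_i}\Ket{ii}$ in an eigenbasis of $\sigma$. We show that
\begin{equation}\label{eqn::dictionary}
\eta_{\kappa\to\kappa'}(\chan,\sigma)=\mu_{\kappa,\widehat{\kappa'}}(\rho)^2.
\end{equation}
The case $\kappa=\kappa'=\kappa_{1/2}$ is \cite[Thm.~18]{CL}, and we use the same computation.

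Up to scaling, the differences $\omega-\sigma$ are exactly the operators $D=\Gamma_\sigma(F^\tp)$ with $F\in\sA$. They satisfy
\[
\Norm D_{\Omega_\sigma^\kappa}=\Norm F_{\mho_\sigma^\kappa},\qquad\tr\bigl(G\,\chan(D)\bigr)=\tr(\rho\,F\otimes G).
\]
Moreover, $\mho_\tau^{\widehat{\kappa'}}=(\Omega_\tau^{\kappa'})^{-1}$. Hence $\Norm{\chan(D)}_{\Omega_\tau^{\kappa'}}$ is the maximum of $\tr(G\,\chan(D))$ over Hermitian $G$ in the unit ball of the $\mho_\tau^{\widehat{\kappa'}}$ norm. It is attained at a multiple of $\Omega_\tau^{\kappa'}(\chan(D))$, which lies in $\sB$ because $\tr\chan(D)=0$. This proves \eqref{eqn::dictionary}. The pair $(\chan^{\otimes N},\sigma^{\otimes N})$ corresponds to $\rho^{\otimes N}$, so the first claim follows from \S~\ref{subsec::suffice}.

For the second claim, note that $\widehat{\kappa_{\min}}=\kappa_{\max}$. Ensembles $\{p_x,\omega_x\}$ with average $\sigma$ correspond to measurements through $p_x\omega_x=\Gamma_\sigma(M_x^\tp)$. Under this correspondence, $p_x\tr(M'_y\chan(\omega_x))=\tr(\rho\,M_x\otimes M_y')$. The classical $\chi^2$ SDPI constant at the input law $p$ is $\rr^2$ of this joint distribution \cite[Thm.~III.2]{R}. The claim follows from Lemma~\ref{lem::measure} and \eqref{eqn::dictionary}, applied to $N$ copies.
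\end{proof}

\begin{remark}
By \cite[Thm.~3.5]{HKPR}, $\Kset^+\cap\Kset^-=\{\kappa_{1/2}\}$. So Corollary~\ref{cor::sdpi} covers equal weights only in the case treated in \cite[Thm.~1(i)]{CL}, where one letter already suffices. It is therefore consistent with the counterexample in \cite{C}.
\end{remark}

\section{Conclusion and outlook}\label{sec::outlook}

For a finite-dimensional quantum source, Witsenhausen's theorem holds with pairs of copies in place of single samples. Measuring a pair can reduce the distance from perfect correlation from $\eps$ to order $\eps^{3/2}$, and no further. Larger blocks give no additional maximal correlation.

Three questions remain open. First, Theorem~\ref{thm::main} does not decide whether a bounded number of copies suffices for weights $\kappa\ge\kappa_{1/2}$ outside $\Kset^-$. Second, the best constant in Theorem~\ref{thm::gain}(i) lies between $1/4$ and $2\sqrt2$, and we do not know whether the logarithm in part (iii) is necessary. Third, our results concern the maximal correlation and Gaussian targets. They do not show that every classical distribution simulated by $\rho$ can be simulated by measuring pairs. The trace argument relies on the quadratic nature of the problem, so this last question seems to need a different method.

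\end{document}
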